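# A Polylogarithmic Law Between Triggering Threshold and Convergence Rate for Monotone Frequency Restoration and SoC Balancing Control

Claude

*Autonomous unpublished manuscript*

**Abstract—** Yu, Lu, Lai and Chai reduce frequency restoration and state-of-charge (SoC) balancing to leader tracking by $n$ double integrators. Each battery applies an increasing function of one composite error, and an event trigger keeps its input error below $\rho$ times that error in magnitude. We study the best exponential rate $r^*(\rho)$ that continuous nondecreasing laws can guarantee against all input errors obeying this bound. For the unsaturated model with constant leader power, on every connected undirected graph with a pinned node, we prove that for small $\rho$

$$c\,(\ln 1/\rho)^{1/n}\le r^*(\rho)\le 160\ln(1/\rho)+C,$$

where $c,C>0$ depend on the graph and its pinning gains. Thus no such law guarantees finite-time convergence at a positive threshold, yet every exponential rate is attainable at a small enough one. The orders match for one agent. The fast laws are Lipschitz staircases, tuned to the graph and different at each node, and they admit a Zeno-free implementation. In the same time unit, linear feedback has rate at most 2. The original protocol, claimed to converge in fixed time, has rate at most 1.

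## I. Introduction

Batteries in an islanded microgrid must cover the power mismatch while keeping their charge levels equal. Yu, Lu, Lai and Chai [1] treat both tasks with a single feedback signal. Battery $i$ combines its SoC disagreement $\xi_i$ and its power disagreement $\zeta_i$ into $\varphi_i=\alpha\xi_i+\beta\zeta_i$, and applies a sum of signed powers of $\varphi_i$. The input is refreshed when its error reaches $\rho|\varphi_i|$. Using homogeneous approximation [2], Theorem 1 of [1] asserts fixed-time convergence [3] whenever this error bound is maintained.

That assertion fails (Proposition 1). When $\varphi$ is held near zero, the SoC error decays only at about the rate $\alpha/\beta$. This raises the question of how much speed a better nonlinearity can give, and how small the threshold must then be.

Known acceleration methods use more information. Finite-time and hyperexponential laws use the full state [4], [5]. Arbitrary rates for certain second-order plants are obtained by switching output gains on cones in the state space [6]; see also [7]. Prescribed-time output feedback uses delays and time-varying gains [8]. For event-triggered systems, rates are usually inherited from a given Lyapunov function [9]–[11], and Zeno obstructions to finite-time consensus are known for first-order agents [12]. Staircase feedback is familiar from quantized control [13], [14]. To our knowledge, none of these works bounds the rate over all monotone functions of one output, or attains arbitrary rates with such functions on a network. Our contributions, for the model of Section II, are as follows.

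1) For $0<\rho\le1/2$, every continuous nondecreasing law and every nonzero initial state, some error obeying the trigger bound limits the rate to $160\ln(1/\rho)+C$ (Theorem 1).

2) On every connected undirected pinned graph, each rate $M\ge1$ is guaranteed by some Lipschitz nondecreasing law with threshold $\rho=\exp(-O(M^n))$ (Theorem 2). The agents need no observer, clock or additional signal.

3) With sample-and-hold inputs and a sufficiently small positive dwell time, these laws retain the rate $M-1$ (Corollary 2).

Section II formulates the problem and Section III proves the main results. Section IV compares them with existing protocols, and Section V concludes.

## II. Preliminaries

### A. Notation and Algebraic Graph Theory

Let $L$ be the Laplacian of a connected undirected graph on $n$ nodes. Let $G\ne0$ be a diagonal matrix of nonnegative pinning gains. Then $Q=L+G$ is a *Stieltjes matrix*: it is symmetric and positive definite, with nonpositive off-diagonal entries. We use only this property. The symbols $c,C$ denote positive constants that depend only on $Q$ and may change between occurrences.

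A Stieltjes matrix has an entrywise nonnegative inverse [15], so $\pi=Q^{-1}\boldsymbol 1$ is positive. Write $|\cdot|$ for the Euclidean norm, and put

$$\|x\|=\max_i|x_i|/\pi_i,\qquad \|(x,y)\|=\max\{\|x\|,\|y\|\}.$$

We use the standard maximum principle

$$y_i/\pi_i=m=\max_j y_j/\pi_j\quad\Longrightarrow\quad (Qy)_i\ge m. \tag{1}$$

It holds because $y-m\pi$ is nonpositive and vanishes at $i$. The prefix $\delta$ denotes the difference between two solutions.

### B. Dynamic Modeling

Let $\hat s$ and $\hat q$ be the errors in SoC and in scaled power ratio, relative to a leader of constant power. Without saturation, the closed loop of [1] is

$$\dot{\hat s}=\hat q,\qquad \dot{\hat q}_i=-F_i(\varphi_i)+e_i,\qquad \varphi=Q(\alpha\hat s+\beta\hat q),$$

where $\alpha,\beta>0$ and $e_i$ is the held input minus the current input. The protocol of [1] takes

$$F_i(p)=k_1\operatorname{sig}(p)^{\gamma_1}+k_2\operatorname{sig}(p)^{\gamma_2}+k_3p, \tag{2}$$

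with $k_1,k_2,k_3>0$, $0<\gamma_1<1<\gamma_2$ and $\operatorname{sig}(p)^\gamma=|p|^\gamma\operatorname{sgn}p$.

Measure time in units of $\beta/\alpha$, and set $x=\alpha\hat s$, $y=\alpha\hat s+\beta\hat q$ and $z=(x,y)$. Multiply $F$, $e$ and the threshold by $\beta^2/\alpha$, and call the results $f$, $e$ and $\rho$. Then

$$\dot x=y-x,\qquad \dot y=y-x-f(\varphi)+e,\qquad \varphi=Qy, \tag{3}$$

where $f(\varphi)=(f_i(\varphi_i))_{i=1}^n$.

### C. Guaranteed Convergence Rate

**Definition 1:** A *law* is a tuple of continuous nondecreasing functions $f_i:\mathbb R\to\mathbb R$ with $f_i(0)=0$. A solution of (3) is *$\rho$-admissible* if $e_i=\mu_i(t)\varphi_i$ for measurable $\mu_i$ with $|\mu_i|\le\rho$. Define

$$r(f,\rho)=\inf_z\ \liminf_{t\to\infty}\frac{-\ln\|z(t)\|}{t},\qquad r^*(\rho)=\sup_f r(f,\rho),$$

where the infimum is over all $\rho$-admissible solutions and $-\ln0=+\infty$.

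Admissibility is exactly the hypothesis that Theorem 1 of [1] places on the trigger.

## III. Main Results

Three supporting lemmas are needed. Put

$$H=x^TQx+y^TQy,\qquad \Phi=\sum_i\int_0^{\varphi_i}f_i(p)\,dp,$$

and abbreviate $f(\varphi)$ to $f$.

**Lemma 1:** For every law and $\rho\le1$, admissible solutions satisfy

$$\dot H\le CH-2\varphi^Tf,\qquad \dot\Phi\le CH-\tfrac12f^TQf,\qquad 0\le\Phi\le\varphi^Tf. \tag{4}$$

In particular, they have no finite escape time.

*Proof:* We have $\dot H=2y^TQy-2x^TQx+2\varphi^T(e-f)$ and $\dot\Phi=f^TQ(y-x+e-f)$. Apply Young's inequality and monotonicity. ∎

**Lemma 2:** Let $\tilde z$ solve (3) with input error $\tilde e$. Let $z$ solve (3) with input error $e$ and with $\varphi=Qy+\nu(t)$, where $|\nu_i(t)|\le\eta$. Then $m=\max\{\|z-\tilde z\|,\eta\}$ satisfies

$$\dot m\le2m+\|e-\tilde e\|\quad\text{almost everywhere.}$$

*Proof:* Almost everywhere, $\dot m$ equals the derivative of any of the functions $\eta$, $\pm\delta x_i/\pi_i$, $\pm\delta y_i/\pi_i$ that attains the maximum. The first two cases are immediate. If $\delta y_i=m\pi_i$, then (1) gives $\delta\varphi_i\ge m-\eta\ge0$. Hence $\delta f_i\ge0$, and this term can be dropped. The opposite sign is symmetric. ∎

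**Lemma 3:** Let $k=1/(2\max_iQ_{ii})$. There are $r_0,\rho_0\in(0,1]$, depending only on $Q$, with the following property. If a law satisfies $pf_i(p)\ge kp^2$ for all $i$ and $p$, then every $\rho_0$-admissible solution satisfies

$$\|z(t)\|\le C\mathrm e^{-r_0t}\|z(0)\|.$$

*Proof:* We add a cross term to the usual Lur'e energy. Put $v=y-x$ and $V=\Phi+\frac12v^TQv-\epsilon v^Ty$. Then

$$\dot V=-f^TQf+(f+v)^TQe-\epsilon|v|^2+\epsilon(f-e)^T(y+v).$$

The sector condition gives $|y|\le C|f|$, $|e|\le C\rho_0|f|$ and $c|y|^2\le\Phi\le C|f|^2$. Choose $\epsilon$ small, and then $\rho_0$ small. Young's inequality yields

$$c\|z\|^2\le V\le C(|f|^2+|v|^2),\qquad \dot V\le-c(|f|^2+|v|^2).$$

Thus $V$ decays at a rate depending only on $Q$. By (4), $\|z\|\le C\|z(0)\|$ on $[0,1]$ and $\int_0^1\Phi\,dt\le C\|z(0)\|^2$. Hence $V\le C\|z(0)\|^2$ at some time in $[0,1]$, and the claim follows. ∎

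### A. The Limit Imposed by the Threshold

**Theorem 1:** Let $0<\rho\le1/2$ and let $f$ be any law. From every $z(0)\ne0$ there is a $\rho$-admissible solution that never vanishes and satisfies

$$\limsup_{t\to\infty}\frac{-\ln\|z(t)\|}{t}\le160\ln(1/\rho)+C.$$

If $y(0)=0$, it can be chosen so that $\|z(t)\|\ge(c\rho^{20})^{8t+1}\|z(0)\|$ for all $t\ge0$.

*Proof:* Suppose that $\Phi(0)\le B\|z(0)\|^2$ with $B\ge1$. Let $z^+$ and $z^-$ be solutions from $z(0)$ with $e_i=\rho|\varphi_i|$ and $e_i=-\rho|\varphi_i|$, respectively. They exist by Peano's theorem and Lemma 1. The first two steps prove

$$\max_\pm\|z^\pm(1/4)\|\ge c(\rho/B)^{10}\|z(0)\|. \tag{5}$$

The substitution $z\mapsto z/\lambda$, $f(\cdot)\mapsto f(\lambda\,\cdot)/\lambda$ preserves the problem, so we may assume $\|z(0)\|=1$. By (4), both solutions satisfy $\|z\|\le C$, $\Phi\le CB$ and $\int|f|^2dt\le CB$ on $[0,1/4]$. Therefore

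$$\|y^\pm(t)-y^\pm(s)\|\le C\sqrt{B|t-s|}. \tag{6}$$

We may also assume that $\|z^+(1/4)\|<1/2$ and that $|\varphi_i^+(1/4)|\le1/8$ for all $i$, since otherwise (5) holds. Write $\delta z=z^+-z^-$.

*Step 1: The two solutions separate.* Suppose that $\|y^+\|<1/2$ throughout $[0,1/4]$. Then $\|x(0)\|=1$, and

$$\|x^+(1/4)\|\ge \mathrm e^{-1/4}-\tfrac12(1-\mathrm e^{-1/4})>\tfrac12,$$

a contradiction. So by (1), $|\varphi_i^+|\ge1/2$ for some $i$ at some time. We treat the positive sign, as the negative one is identical.

The signal $\varphi_i^+$ then crosses $[1/8,1/4]$. Moreover, $f_i(1/4)\le4\max\Phi\le CB$. By the pigeonhole principle, $[1/8,1/4]$ contains an interval $J$ of length at least $c\rho/B$ on which $f_i$ varies by at most $\rho/16$. Choose a time interval $[s_1,s_2]$ during which $\varphi_i^+$ stays in the middle third of $J$ and crosses it. By (6),

$$s_2-s_1\ge c\rho^2/B^3.$$

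Let $Y=\max_{[0,1/4]}\|\delta y\|$, and note that $\|\delta x\|\le Y$. Suppose that $Y$ is below a sufficiently small constant times $\rho/B$. Then on $[s_1,s_2]$ we have $\varphi_i^-\in J$ and $|\delta y_i-\delta x_i|\le\rho/16$. Since $\delta e_i\ge\rho/4$ there,

$$\delta\dot y_i\ge\rho/4-\rho/16-\rho/16=\rho/8.$$

This gives $2\pi_iY\ge\rho(s_2-s_1)/8$. Whether or not the supposition holds, we conclude that $Y\ge c(\rho/B)^3$.

By (6) and $Y\le C$, we have $\|\delta y\|\ge Y/2$ for a time of at least $cY^2/B$. Hence

$$\int_0^{1/4}\|\delta y\|\,dt\ge cY^3/B\ge c(\rho/B)^{10}. \tag{7}$$

*Step 2: The separation persists.* Let $X=\max_{[0,1/4]}\|\delta x\|$, and let $u(t)$ be the norm of the negative part of $\delta y(t)$. At an index $j$ attaining $u>0$, (1) gives $\delta\varphi_j<0$, so $\delta f_j\le0$. Also $\delta e_j\ge0$. Thus $\dot u\le u+X$, which gives $u\le(\mathrm e^t-1)X$ and

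$$U:=\int_0^{1/4}\mathrm e^tu\,dt\le\tfrac12(\mathrm e^{1/4}-1)^2X\le X/20.$$

Put

$$P=\max_j\frac1{\pi_j}\int_0^{1/4}\mathrm e^t\max\{\delta y_j,0\}\,dt.$$

The identity $\mathrm e^t\delta x(t)=\int_0^t\mathrm e^s\delta y\,ds$ gives $X\le\max\{P,U\}$. Hence $X\le P$ and $U\le P/20$. The same identity gives

$$\mathrm e^{1/4}\|\delta x(1/4)\|\ge P-U\ge19P/20.$$

The integral in (7) is at most $nP+U\le(n+1)P$. This proves (5).

*Step 3: Iteration.* Follow the solution attaining the maximum in (5). Since $\dot H\le CH$, its norm is at least $c(\rho/B)^{10}$ on all of $[0,1/4]$. By (4), $\frac{d}{dt}\ln H\le C-2\Phi/H$. Integrating over $[1/8,1/4]$, we find a time $t'$ in that interval with

$$\Phi(t')/\|z(t')\|^2\le C_1\bigl(1+\ln(B/\rho)\bigr).$$

Choose $C_2\ge1$, depending only on $Q$, so that the right side is at most $B/2$ whenever $B\ge C_2/\rho$.

Start with any valid $B\ge C_2/\rho$, and restart at $t'$ with $B$ replaced by $\max\{B/2,C_2/\rho\}$. After finitely many rounds, $B=C_2/\rho$. If $y(0)=0$, this value is valid from the start. Each round with this value lasts at least $1/8$, and during it the norm stays above $c\rho^{20}$ times its starting value. Both claims follow. ∎

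**Remark 1:** Theorem 1 limits every guarantee whose only assumption on the error is the trigger inequality. The error it constructs need not be the one produced by a particular zero-order hold.

### B. Staircase Control with an Arbitrary Rate

**Theorem 2:** For every $M\ge1$ there are a number $0<\tau\le CM^n$ and a globally Lipschitz law such that every $\mathrm e^{-\tau}$-admissible solution satisfies

$$\|z(t)\|\le C\mathrm e^{-M(t-\tau)}\|z(0)\|,\qquad t\ge0.$$

The construction uses a steep riser of a staircase to hold $\varphi_n$ at a known value. Meanwhile the other agents come to rest, and the input needed to hold $\varphi_n$ decays. The agent leaves the riser when this input equals the height of the step below. The state is then almost exactly known, and we tune the height so that the subsequent motion delivers it to a much smaller riser.

*Proof:* Call a law *$(M,\tau)$-fast* if:

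- (F1) each $f_i$ is $\mathrm e^\tau$-Lipschitz and satisfies $pf_i(p)\ge kp^2$, with $k$ as in Lemma 3;
- (F2) $f(-\mathrm e^{-\tau}\varphi)=-\mathrm e^{-\tau}f(\varphi)$;
- (F3) $\|z(\tau)\|\le\mathrm e^{-M\tau}\|z(0)\|$ for every $\mathrm e^{-\tau}$-admissible solution.

These properties persist when $\tau$ is replaced by an odd multiple. We may therefore always assume that $\tau$ exceeds a given constant. By Lemma 3, it suffices to construct an $(M,\tau)$-fast law with $\tau\le CM^n$. We use induction on $n$ over all Stieltjes matrices.

*Step 1: Elimination of $n-1$ agents.* Primes denote the first $n-1$ coordinates. Write

$$Q=\begin{bmatrix}Q_{11}&\kappa b\\ \kappa b^T&\kappa\end{bmatrix},\qquad Q'=Q_{11}-\kappa bb^T,\qquad p=\varphi_n,\qquad w=(Qx)_n.$$

The matrix $Q'$ is Stieltjes, its diagonal entries do not exceed those of $Q_{11}$, and $\varphi'=Q'y'+bp$. Use the equivalent norm

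$$|z|_*=\max\{\|z'\|,|w|,|p|\},$$

where $\|z'\|$ is defined from $Q'$.

Let $N$ be the least odd integer with $N\ge50M/r_0$. By induction, give the first $n-1$ agents a $(10N,\tau')$-fast law for $Q'$, with $\tau'\le CN^{n-1}$. For $n=1$ these agents are absent and $\tau'$ is a constant. Set

$$h=9\tau',\qquad A=\mathrm e^h,\qquad \theta=A^{-N},\qquad \rho=\theta^7.$$

We take $\tau'$ large enough that $A$ exceeds 20 and each of the finitely many constants, depending only on $Q$, that it absorbs below. In particular, $\rho\le\rho_0$ and $\kappa\rho\le1/2$.

The last agent obeys

$$\dot w=p-w,\qquad \dot p=\omega-\kappa f_n(p),\qquad \omega=(1+\kappa\mu_n)p-w+d, \tag{8}$$

where $d=-\sum_{j<n}Q_{nj}\bigl(f_j(\varphi_j)-\mu_j\varphi_j\bigr)$.

Put $\chi=-(Q'^{-1}b,\,Q'^{-1}b)$, so that $\|\chi\|\le A$. Suppose that $|p-\bar p|\le\eta$ on an interval beginning at $t_0$, for a constant $\bar p$. Then $z'-\bar p\chi$ solves the system for $Q'$ with measurement error $\nu=b(p-\bar p)$. Let $\Delta=\|z'-\bar p\chi\|$.

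Apply Lemma 2 to this solution and a solution with $\nu=0$ and the same $\mu$. Here $\|\delta e\|\le C\rho m\le m$, so $\dot m\le3m$. Compare first with the solution from the same state, and then with the zero solution. This gives

$$\Delta(t+\tau')\le\mathrm e^{-10N\tau'}\Delta(t)+C\mathrm e^{3\tau'}\eta,$$

$$\Delta(t+s)\le\mathrm e^{3\tau'}(\Delta(t)+C\eta),\qquad 0\le s\le\tau'.$$

Also $|d|\le C\mathrm e^{\tau'}(\Delta+\eta)$ by (F1). Iterating, and using $C\mathrm e^{7\tau'}\le A$, we obtain on that interval

$$\max\{\Delta(t),|d(t)|\}\le\begin{cases}A(\Delta(t_0)+\eta),&t\ge t_0,\\ A(\theta^{10}\Delta(t_0)+\eta),&t\ge t_0+h.\end{cases} \tag{9}$$

Taking $\bar p=0$ and $t=t_0$ shows that $|\omega|\le(3+2A)|z|_*$.

*Step 2: The staircase.* Let $I=[1,1+\theta^4]$. Define $\psi$ to increase linearly from $1$ to $\theta^{-2}$ on $I$, and to equal $\theta^{-2}$ on $[1+\theta^4,\theta^{-2}]$. Extend it to $\mathbb R$ by

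$$\psi(-\theta p)=-\theta\psi(p),\qquad \psi(0)=0.$$

Then $\psi$ is nondecreasing and $\theta^{-6}$-Lipschitz, and $p\psi(p)\ge p^2$. Moreover,

$$\begin{aligned}&\psi\le1\ \text{ for }p\le1,&&\psi\ge\theta^{-2}\ \text{ for }p\ge1+\theta^4,\\ &\psi\ge1\ \text{ for }p\ge2\theta^2,\qquad&&\psi\le-\theta^{-1}\ \text{ for }p\le-2\theta.\end{aligned} \tag{10}$$

Set $f_n=g\psi/\kappa$, where $g\in[1/2,A^2]$ is chosen in Step 5. For every such $g$, the full law satisfies (F1) and (F2) with $\tau=7Nh$, that is, with $\mathrm e^{-\tau}=\theta^7$.

Since $9N$ is odd, multiplication by any integer power of $-\theta$ maps admissible solutions to admissible solutions. Lemma 3 gives

$$|z(t)|_*\le A\mathrm e^{-r_0t}|z(0)|_*. \tag{11}$$

*Step 3: Settling of the other agents.* Suppose that $|z|_*\le A^{-2}\theta^{-1}$ from some time on. Then $|\omega|\le\theta^{-1}/4$. By (10), outside $[-2\theta,2]$ the variable $p$ moves toward this interval at speed at least $\theta^{-1}/4$. So $p$ enters it within one time unit and cannot leave it.

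Now let $|z(0)|_*\le A^5$. By (11), $|z|_*\le A^{-2}$ for $t\ge8h/r_0$. The preceding observation, applied to $z/(-\theta)$, gives $|p|\le2\theta$ for $t\ge8h/r_0+1$. Put $t_1=10h/r_0$. Then (9) with $\bar p=0$ yields

$$|w(t_1)|\le A^{-2},\qquad \max\{|p(t_1)|,\|z'(t_1)\|\}\le3A\theta. \tag{12}$$

*Step 4: Capture on a riser.* Let $z^*$ be the state with $z'=\chi$, $p=1$ and $w=-A^2$. Put

$$\mathcal C=\{z:|z-z^*|_*\le\theta^3\}.$$

Suppose that

$$w(0)=-W,\qquad A^4\le W\le\theta^{-2}/6,\qquad \max\{|p(0)|,\|z'(0)\|\}\le R:=WA^{-3}. \tag{13}$$

We claim that the solution reaches $\mathcal C$ by time $\ln W$.

On $[0,1+h]$, as long as $|p|\le R$, we have $|w+W\mathrm e^{-t}|\le R$. By (9), we also have $\max\{\|z'\|,|d|\}\le2AR$. Since $A\ge20$,

$$W/(4A)\le\omega\le2W.$$

By (10), $\dot p\ge W/(8A)$ when $p\le1$, and $\dot p\le-W$ when $p\ge1+\theta^4$. Thus $|p|\le R$ persists. The variable $p$ enters $I$ by time $16A^{-2}\le1$ and stays there until time $1+h$. At that time,

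$$A^2<W/(4A)\le-w\le W/A.$$

Furthermore, $\|z'(1)-\chi\|\le2AR+A\le\theta^{-2}$. Apply (9) with $t_0=1$, $\bar p=1$ and $\eta=\theta^4$. For $t\ge1+h$, as long as $p\in I$,

$$\max\{\|z'-\chi\|,|d|\}\le A(\theta^8+\theta^4)\le\theta^3.$$

While also $w\le-A^2$, we have $g\le A^2<\omega\le2W$. So $\dot p$ points strictly inward at both ends of $I$, and $p$ stays in $I$. Finally, $\dot w\ge-w$ gives $-w\le W\mathrm e^{1-t}$. Hence $w$ reaches $-A^2$ by time $\ln W$, and the state then lies in $\mathcal C$.

*Step 5: Tuning the step height.* Consider the solution from $z^*$ with $e=0$. The value $w(t_1)$ is continuous in $g$. By (11), $|z|_*\le A^3\le A^{-2}\theta^{-1}$. Step 3 therefore gives $p\in[-2\theta,2]$ for all $t\ge0$.

First let $g=1/2$. While $p\in I$, (9) gives $|d|\le A\theta^4\le1/8$. While also $w\le1/4$, the derivative $\dot p$ points strictly inward at both ends of $I$. So $p\ge1$ until $w=1/4$, which occurs by time $3h\le t_1$. Afterwards $\dot w\ge-2\theta-w$. Since $N\ge50/r_0$,

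$$w(t_1)\ge\tfrac14A^{-10/r_0}-2\theta>A^6\theta.$$

Next let $g=A^2$. Since $|p-1|\le2$, (9) gives $|d|\le2A$. Also $|w+A^2\mathrm e^{-t}|\le2$. For $t\ge1$ it follows that

$$\omega\le4+2A+A^2/\mathrm e\le A^2/2.$$

By (10), $\dot p\le-A^2/2$ whenever $t\ge1$ and $p\ge2\theta^2$. So $p\le2\theta^2$ for $t\ge2$. As $w(2)<0$, we obtain $w(t_1)\le2\theta^2<A^6\theta$.

By the intermediate value theorem, we can fix $g$ so that $w(t_1)=A^6\theta$.

Now take any admissible solution starting in $\mathcal C$. By (11), its input error satisfies $\|e\|\le A^7\theta^7$. Lemma 2, applied to it and the tuned solution, gives

$$|w(t_1)-A^6\theta|\le A\mathrm e^{2t_1}(A\theta^3+A^7\theta^7)\le2A^{2+20/r_0}\theta^3\le\theta.$$

Together with (12), this shows that $z(t_1)/(-\theta)$ satisfies (13) with $W\in[A^5,A^7]$. Therefore every admissible solution passes from $\mathcal C$ to $-\theta\mathcal C$ within time

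$$t_2:=t_1+7h\le17h/r_0.$$

*Step 6: All initial states.* Say that $z$ is *at level $j$* if $|z|_*\le A^5\theta^j$. Say that it is *captured at level $j$* if $z\in(-\theta)^j\mathcal C$; it is then also at level $j$. For a solution starting at level 0, (12) leaves three cases.

- If $|w(t_1)|\le A^5\theta$, it is at level 1 at time $t_1$.
- If $w(t_1)>A^5\theta$, then $z(t_1)/(-\theta)$ satisfies (13). It is captured at level 1 within a further time $Nh$.
- If $w(t_1)<-A^5\theta$, then $z(t_1)/\theta^2$ satisfies (13). It is captured at level 2 within a further time $2Nh$.

By scaling, the same alternatives hold at every level. By Step 5, a captured solution is captured at each subsequent level within time $t_2$. The long wait therefore occurs at most once, and level $j$ is reached by time $2Nh+jt_2$.

Take $j=\lfloor5Nr_0/17\rfloor$, so that this time is at most $\tau=7Nh$. Scale any nonzero initial state by a power of $-\theta$ so that $A^5\theta<|z(0)|_*\le A^5$. Then (11) gives $|z(\tau)|_*\le A\theta^{j-1}|z(0)|_*$. Changing norms costs at most another factor $A$, so

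$$\|z(\tau)\|\le\theta^{j-2}\|z(0)\|=\mathrm e^{-\tau(j-2)/7}\|z(0)\|.$$

Since $Nr_0\ge50M\ge50$, we have $(j-2)/7\ge Nr_0/30\ge M$. This proves (F3). Finally, $\tau=63N\tau'\le CM^n$, which completes the induction. ∎

**Corollary 1:** For all sufficiently small $\rho>0$,

$$c(\ln1/\rho)^{1/n}\le r^*(\rho)\le160\ln(1/\rho)+C.$$

In particular, $r^*(\rho)=\Theta(\ln1/\rho)$ when $n=1$.

*Proof:* Use Theorem 1, and Theorem 2 with $M=(C^{-1}\ln1/\rho)^{1/n}$. ∎

**Remark 2:** The laws of Theorem 2 run locally, but their design uses $Q$. They differ between agents, are not odd, and are very steep. They establish what the architecture can achieve and are not proposed as a practical tuning.

### C. Event Interval Analysis

Relative thresholds on an output can cause events to accumulate [16]. We apply the standard remedy of a dwell time $T_d>0$. Agent $i$ holds $-f_i(\varphi_i(t_l^i))$, so that $e_i=f_i(\varphi_i(t))-f_i(\varphi_i(t_l^i))$, and uses the event times

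$$t_0^i=0,\qquad t_{l+1}^i=\inf\{t\ge t_l^i+T_d:|e_i(t)|\ge\rho|\varphi_i(t)|\}.$$

**Corollary 2:** Take the law constructed in Theorem 2 and $\rho=\mathrm e^{-\tau}$. For all sufficiently small $T_d>0$, every execution has inter-event times at least $T_d$ and converges at rate at least $M-1$.

*Proof:* Write $e_i=\mu_i\varphi_i+e_i^d$, where $|\mu_i|\le\rho$, and where $e_i^d=e_i$ during dwell intervals and $e_i^d=0$ otherwise. Put $z(t)=z(0)$ for $t<0$, and let $Z(t)=\max_{[t-2T_d,t]}\|z\|$. Let $\Lambda$ denote constants independent of $T_d\le\tau/2$.

The held inputs, and hence $\dot z$, are bounded by $\Lambda\max_{[t-T_d,t]}\|z\|$. Therefore

$$\|e^d(t)\|\le\Lambda T_dZ(t),\qquad Z(t+s)\le\mathrm e^{\Lambda s}Z(t).$$

On $[t,t+\tau]$, compare with the admissible solution that has the same starting state and the same $\mu$. Grönwall's inequality and (F3) give

$$\|z(t+\tau)\|\le(\mathrm e^{-M\tau}+\Lambda T_d)Z(t).$$

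The bound on $\dot z$ extends this estimate to $Z(t+\tau)$, with a larger $\Lambda$. For small $T_d$, the factor is at most $\mathrm e^{-(M-1)\tau}$. ∎

## IV. Comparison with Existing Protocols

*Case 1: The protocol of [1].* The next statement holds for every admissible error. It thus covers continuous communication and every execution that maintains the trigger inequality.

**Proposition 1:** Let a law satisfy $f_i(p)/p\to\infty$ as $p\to0$ for all $i$, as (2) does. Fix $\rho\ge0$ and $\epsilon\in(0,1)$. Every $\rho$-admissible solution with $y(0)=0$ and sufficiently small $x(0)$ satisfies

$$\|x(t)\|\ge\mathrm e^{-(1+\epsilon)t}\|x(0)\|.$$

In particular, $r(f,\rho)\le1$.

*Proof:* Put $m=\|y\|$. Almost everywhere, $\bigl|\frac d{dt}\|x\|+\|x\|\bigr|\le m$. If $m>\epsilon\|x\|$ and $m$ is small, then (1) and monotonicity give

$$\dot m\le(1+\epsilon^{-1}+C\rho)m-\min_{i,\pm}\frac{|f_i(\pm m)|}{\pi_i}\le-2m\le\epsilon\frac d{dt}\|x\|.$$

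So the cone $m\le\epsilon\|x\|$ cannot be left near the origin. Inside it, $-(1+\epsilon)\|x\|\le\frac d{dt}\|x\|\le0$. ∎

Hence the finite-time conclusion of Theorem 1 in [1] is false for every choice of gains. Its proof assigns equal homogeneity weights to $\hat s$ and $\hat q$. With those weights, $\dot{\hat s}=\hat q$ has degree $0$, whereas the proof needs degree $-1$.

*Case 2: Linear feedback.* Replace $f(\varphi)$ by $K\varphi$ for any real matrix $K$, even a centralized one, and let $e=0$. Each eigenvalue $\lambda$ of $KQ$ gives two closed-loop poles solving $s^2+\lambda(s+1)=0$. They satisfy $(s_1+1)(s_2+1)=1$, so one of them has real part at least $-2$.

*Case 3: Rates in physical time.* Table I collects the bounds, with $\rho$ the normalized threshold. For the values $\alpha=72$ and $\beta=12$ used in [1], the first two rows give $6\,\mathrm s^{-1}$ and $12\,\mathrm s^{-1}$.

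**Table I. Guaranteed rate, in units of $\alpha/\beta$**

| Feedback of $\varphi$ | Rate |
|---|---|
| Protocol (2), any gains and threshold | at most $1$ |
| Any constant linear gain | at most $2$ |
| Staircase law, small $\rho$ | at least $c(\ln1/\rho)^{1/n}$ |
| Any continuous nondecreasing law, $0<\rho\le1/2$ | at most $160\ln(1/\rho)+C$ |

## V. Conclusion

For monotone feedback of the composite error in the unsaturated model, the triggering threshold governs the best guaranteed rate. On every connected undirected pinned graph, this rate is bounded above at each positive threshold and grows without bound as the threshold tends to zero. Its growth lies between $(\ln1/\rho)^{1/n}$ and $\ln1/\rho$. The exact exponent for $n\ge2$ remains open, as does the question of whether one law shared by all agents can reach arbitrary rates on every graph.
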